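# Average, Then Bound: One Exponential Moment for the Regret of Maximize to Explore

Claude

*Autonomous unpublished manuscript*

## Abstract

In online reinforcement learning with general function approximation, the *Maximize to Explore* algorithm (MEX) of Liu et al. (2023) attains square-root regret by maximizing value minus loss. Nearly all the work behind this theorem lies in a generalization inequality, whose proof uses three separate martingale concentration arguments. We give a self-contained proof of the regret theorem, generalization included, in about one page. A single random maximum controls the losses of the true and the selected hypothesis, for model-free and model-based classes alike. We bound its exponential moment, average over episodes and steps, and apply Markov's inequality once. The proof gives explicit constants and replaces $\log(HK/\delta)$ by $\log(2/\delta)$. It also covers two-player zero-sum Markov games with no further concentration argument.

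## 1 Introduction

An agent in online reinforcement learning (RL) learns from data that its own estimates have generated. A regret analysis therefore has two tasks: i) to show that a small empirical loss implies a small error under past policies, and ii) to show that small errors under past policies imply accurate predictions for new ones. The generalized eluder coefficient (GEC) of Zhong et al. (2022) turns the second task into a structural assumption on the environment.

Under this assumption, Liu et al. (2023, Theorem 4.4) bound the regret of MEX. They state the first task as a further assumption, called generalization, and derive the regret bound by a short cancellation. They then verify generalization for each of the two losses that MEX uses. The squared loss takes two applications of Freedman's inequality, one for the selected hypothesis and one for the true hypothesis. The log-likelihood loss takes a different martingale inequality. Markov games take four more applications of Freedman's inequality.

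These arguments produce a tail bound for every episode and every step, although the regret involves only their sum. This raises a question:

> *Can one elementary estimate give the regret of MEX for both losses, with no intermediate tail bounds?*

We show that it can. The estimate concerns the maximum, over hypotheses, of half the population error minus the empirical excess loss. This maximum has two properties: **(a)** it controls both loss terms in the regret deterministically, and **(b)** its exponential moment is at most the number of hypotheses in the maximum. Concavity of the logarithm then bounds the whole regret in terms of one random variable of mean at most one.

### 1.1 Main Contributions

1. We prove the regret theorem of MEX for both losses from first principles. The complete proof is Appendix A.1. Its only tail bound is one use of Markov's inequality.
2. The proof yields a pathwise inequality valid for every tuning parameter. This gives the original bound with constant 35, a version with a smaller logarithmic factor, and a bound in expectation.
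3. The same estimate, with the maximum taken over a larger set, gives the regret theorem for zero-sum Markov games.

The simplification is in the probabilistic part of the analysis. The cancellation against the GEC is that of Liu et al. (2023). It takes one display, (A.7), and we claim no improvement to it.

### 1.2 Related Works

**Value-biased exploration.** Biasing an estimator toward high values goes back to Kumar and Becker (1982). The algorithms, assumptions and original regret theorems studied here are due to Liu et al. (2023). Xiong et al. (2023) and Yang et al. (2025a) develop versions for general-sum games. Yang et al. (2025b) give an actor-critic version, again analyzed with the inequality of Freedman (1975).

**Concentration for Bellman losses.** The squared loss with a subtracted minimum comes from Antos et al. (2008), and Jin et al. (2021) analyze it online with Freedman's inequality. Recent work continues to use Bernstein-type tail bounds, for the squared loss (Chen et al., 2025) and for general bounded losses (Bakhtiari et al., 2025). Closest to our method are the posterior sampling analyses of Dann et al. (2021) and Zhong et al. (2022). They express both parts of the Bellman loss through the same excess loss and use its exponential moments to bound expected regret. We borrow this viewpoint. Since MEX maximizes rather than samples, we need no priors, normalizing constants or entropy terms.

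**Exponential moment methods.** The individual tools we use are known.

- The Hellinger computation is classical (Zhang, 2006) and is also used by Liu et al. (2023).
- Our Taylor estimate is the one in the usual proof of Freedman's inequality (Beygelzimer et al., 2011).
- Inequality (A.4) is a form of the central condition, which unifies the two losses in statistical learning (Grünwald and Mehta, 2020; Wu et al., 2022). Zhang (2023, Chapter 13) develops such moment bounds for sequential data.
- Our maximum is an offset process in the spirit of Liang et al. (2015).
- Averaging dependent variables of mean at most one is the standard way to merge e-values (Vovk and Wang, 2021).

Our contribution is the short proof obtained by combining them.

### 1.3 Notations and Outlines

We write $[n]=\{1,\dots,n\}$, and $\sum_{k,h}$ runs over $[K]\times[H]$. For densities $p$ and $q$, let $D_{\mathrm H}(p\|q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$. Logarithms are natural, and $e^{-\infty}=0$.

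Sections 2 and 3 recall the setting and the algorithm. Section 4 states the main theorem, and Section 5 treats Markov games. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Episodic Markov Decision Process and Regret

Fix a Markov decision process (MDP) with state space $\mathcal S$, action space $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, known deterministic rewards $r_h\in[0,1]$, and initial state $x_1$. Let $V^\pi$ be the expected total reward of a policy $\pi$ from $x_1$. Let $V^*=\sup_\pi V^\pi$, and let $Q^*$ be the optimal state-action value function. A learner that outputs $\pi^1,\dots,\pi^K$ has

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big).$$

### 2.2 Function Approximation: Two Kinds of Hypothesis

The learner has a finite class $\mathcal H=\mathcal H_1\times\cdots\times\mathcal H_H$, and we put $\mathcal H_{H+1}=\{0\}$. Each $f\in\mathcal H$ determines a value $V_f$ and a policy $\pi_f$.

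**Example 2.1 (Model-free class).** Each $f_h$ is a real function on $\mathcal S\times\mathcal A$. The policy $\pi_f$ is greedy for $f$, and $V_f=\max_a f_1(x_1,a)$. The true hypothesis is $f^*=Q^*$.

**Example 2.2 (Model-based class).** Each $f_h$ is a transition kernel $\mathbb P_{h,f}$, identified with its density. Here $\pi_f$ and $V_f$ are the optimal policy and value in that model. The true hypothesis is $f^*=\mathbb P$.

In both examples, $V_{f^*}=V^{\pi_{f^*}}=V^*$.

## 3 Algorithm Framework: Maximize to Explore

**Generic algorithm.** Given $\eta>0$, in episode $k$ MEX selects

$$f^k\in\operatorname*{argmax}_{f\in\mathcal H}\Big\{V_f-\eta\sum_{h=1}^H L_h^{k-1}(f)\Big\},\tag{3.1}$$

with ties broken by a fixed rule, and outputs $\pi^k=\pi_{f^k}$. For each $h$, it then collects a step-$h$ transition $\xi_h^k=(x_h^k,a_h^k,r_h^k,x_{h+1}^k)$ under an exploration policy $\pi_{\exp}(f^k)$, which may depend on $h$.

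Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ episodes, so that $f^k$ is $\mathcal F_{k-1}$-measurable. For a step-$h$ transition $\xi=(x,a,r,x')$, we write $\mathbb E_{x'}$ for expectation over $x'\sim\mathbb P_h(\cdot\mid x,a)$. Each loss $L$ below comes with a discrepancy $\ell\ge0$, a scale $B$, and a constant $\tau\le 8B$ used only in the analysis.

**Model-free algorithm.** The loss is built from a residual $l_{f'}(u,v;\xi)$, defined for $f'\in\mathcal H$, $u\in\mathcal H_h$ and $v\in\mathcal H_{h+1}$. The basic example is $u(x,a)-r-\max_{a'}v(x',a')$.

**Assumption 3.1 (Generalized completeness and boundedness).** We have $|l|\le B_l$. There are maps $\mathcal P_h:\mathcal H_{h+1}\to\mathcal H_h$ with $\mathcal P_hf^*_{h+1}=f^*_h$ such that, for all arguments,

$$l_{f'}(u,v;\xi)-l_{f'}(\mathcal P_hv,v;\xi)=\mathbb E_{x'}\big[l_{f'}(u,v;\xi)\big].$$

This assumption is part of the model-free setting throughout. Set $B=B_l^2$, $\tau=8B$, and

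$$
\begin{aligned}
L_h^k(f)&=\sum_{s=1}^k l_{f^s}(f_h,f_{h+1};\xi_h^s)^2-\min_{u\in\mathcal H_h}\sum_{s=1}^k l_{f^s}(u,f_{h+1};\xi_h^s)^2,\\
\ell_{f'}(f;\xi)&=\big(\mathbb E_{x'}[l_{f'}(f_h,f_{h+1};\xi)]\big)^2.
\end{aligned}\tag{3.2}
$$

**Model-based algorithm.** Set $B=1$, $\tau=2$, and

$$L_h^k(f)=-\sum_{s=1}^k\log\mathbb P_{h,f}(x_{h+1}^s\mid x_h^s,a_h^s),\qquad \ell_{f'}(f;\xi)=D_{\mathrm H}\big(\mathbb P_{h,f}(\cdot\mid x,a)\,\|\,\mathbb P_h(\cdot\mid x,a)\big).\tag{3.3}$$

## 4 Regret Analysis for MEX

Fix $\delta\in(0,1)$, and write

$$\beta=H\log(HK/\delta)+\log|\mathcal H|,\qquad D_h^k(f)=\sum_{s=1}^k\mathbb E_{\xi_h\sim\pi_{\exp}(f^s)}\big[\ell_{f^s}(f;\xi_h)\big].$$

We first recall the three assumptions of Liu et al. (2023).

**Assumption 4.1 (Realizability).** $f^*\in\mathcal H$.

**Assumption 4.2 (Low GEC).** There is $d\ge0$ such that, for every sequence $f^1,\dots,f^K$ in $\mathcal H$ and every $\zeta>0$,

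$$\sum_{k=1}^K\big(V_{f^k}-V^{\pi_{f^k}}\big)\le\frac\zeta2\sum_{k,h}D_h^{k-1}(f^k)+\frac d{2\zeta}+\rho,\qquad\text{where }\rho=\sqrt{dHK}+\sqrt{HK}.$$

The least such $d$ is the coefficient $d_{\mathrm{GEC}}(1/\sqrt{HK})$.

**Assumption 4.3 (Generalization).** There are absolute constants $c,C>0$ such that, with probability at least $1-\delta$, for all $k\in[K]$ and $f\in\mathcal H$,

$$\sum_{h=1}^H\Big(L_h^{k-1}(f^*)-L_h^{k-1}(f)+c\,D_h^{k-1}(f)\Big)\le CB\beta.$$

We do not use Assumption 4.3 for the losses (3.2) and (3.3). It enters only in part (c) below, so that the theorem also covers every other loss that the original statement allows.

**Theorem 4.4 (Online regret of MEX).** Let Assumptions 4.1 and 4.2 hold.

**(a)** For the loss (3.2) or (3.3) and any $\eta>0$, there is a random variable $W>0$ with $\mathbb E[W]\le1$ such that, almost surely,

$$\mathrm{Regret}(K)\le2\eta\tau K\big(2\log|\mathcal H|+H\log W\big)+\frac d{2\eta}+\rho.$$

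**(b)** Let $d,B\ge1$ and $\eta=\sqrt{d/(\beta BK)}$. For either loss, with probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le35\sqrt{d\beta BK}.\tag{4.1}$$

This remains true if $\beta$ is replaced, in both $\eta$ and (4.1), by $H\log(2/\delta)+\log|\mathcal H|$.

**(c)** Let $d,B\ge1$ and $\eta=\sqrt{d/(\beta BK)}$. For any loss and discrepancy satisfying Assumption 4.3, (4.1) holds with probability at least $1-\delta$, with $C+1/(4c)+3$ in place of 35.

*Proof of Theorem 4.4.* The proof is in Appendix A.1. ∎

Parts (b) and (c) contain Theorem 4.4 of Liu et al. (2023), with the same algorithm, tuning, rate and confidence level. Part (a) also bounds the expected regret, because $\mathbb E[\log W]\le0$. For $d>0$ and $|\mathcal H|\ge2$, the choice $\eta=\frac18\sqrt{d/(BK\log|\mathcal H|)}$ gives

$$\mathbb E[\mathrm{Regret}(K)]\le8\sqrt{dBK\log|\mathcal H|}+\rho.$$

**Remark 4.5 (The normalization $d,B\ge1$).** Part (a) needs no normalization. In (b) and (c), any fixed positive lower bounds on $d$ and $B$ would do, with other constants. The original proof uses such bounds implicitly when it absorbs $\rho$, and they cannot be dropped.

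To see this, take $H=1$, two actions with rewards $(\frac12,0)$, the model-free class $\{(\frac12,0),(0,1)\}$, and $l\equiv0$. All assumptions hold for every $B>0$, and the least $d$ is $(\sqrt K-1)^2$. MEX always selects $(0,1)$, so its regret is $K/2$. Yet $\sqrt{d\beta BK}$ vanishes for $K=1$, and for $K=4$ it tends to zero as $B\to0$.

## 5 Extensions to Two-player Zero-sum Markov Games

### 5.1 Setting and Algorithm

An action is now a pair $(a,b)$, chosen by a max-player with policy $\mu$ and a min-player with policy $\nu$. Write $V^{\mu,\dagger}=\inf_\nu V^{(\mu,\nu)}$ and $V^*=\sup_\mu V^{\mu,\dagger}$. Let $Q^{\mu,\dagger}$ and $Q^*$ be the corresponding state-action value functions. The regret is $\mathrm{Regret}_{\mathrm{MG}}(K)=\sum_k(V^*-V^{\mu^k,\dagger})$.

**Model-free hypothesis.** Each $f_h$ takes values in $[0,B_f]$ with $B_f\ge1$. We set $B=B_f^2$ and $f^*=Q^*$. The policy $\mu_f$ plays, at step $h$ and state $x$, a fixed maximin strategy of the game $f_h(x,\cdot,\cdot)$. Define

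$$V_{h,g}^{\mu,\dagger}(x)=\min_b\mathbb E_{a\sim\mu_h(\cdot\mid x)}[g_h(x,a,b)],\qquad V_g^{\mu,\dagger}=V_{1,g}^{\mu,\dagger}(x_1),$$

and let $\nu_{g,\mu}$ attain these minima. The loss $L_{h,\mu}^k(g)$ and discrepancy $\ell_\mu(g;\xi)$ are given by (3.2) with the residual $g_h(x,a,b)-r-V_{h+1,g}^{\mu,\dagger}(x')$.

**Model-based hypothesis.** Here $B=1$ and $f^*=\mathbb P$. The policy $\mu_f$ is the max-player's Nash policy in model $f$. The best response to $\mu$ in model $g$ is $\nu_{g,\mu}$, and its value is $V_g^{\mu,\dagger}$. Both $L_{h,\mu}^k$ and $\ell_\mu$ are given by (3.3), independently of $\mu$.

**Algorithm.** Put $V_f=V_f^{\mu_f,\dagger}$. The algorithm MEX-MG of Liu et al. (2023) selects

$$f^k\in\operatorname*{argmax}_{f\in\mathcal H}\Big\{V_f-\eta\sum_hL_{h,\mu_f}^{k-1}(f)\Big\},\qquad g^k\in\operatorname*{argmax}_{g\in\mathcal H}\Big\{-V_g^{\mu^k,\dagger}-\eta\sum_hL_{h,\mu^k}^{k-1}(g)\Big\},$$

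where $\mu^k=\mu_{f^k}$. It then plays $\boldsymbol\pi^k=(\mu^k,\nu_{g^k,\mu^k})$.

### 5.2 Regret Analysis for MEX-MG

Let $D_{h,\mu}^k(g)=\sum_{s=1}^k\mathbb E_{\xi_h\sim\boldsymbol\pi^s}[\ell_\mu(g;\xi_h)]$.

**Assumption 5.1 (Realizability and completeness).** We have $f^*\in\mathcal H$. In the model-free case, for all $f,g\in\mathcal H$ and $h\in[H]$, we also have $Q^{\mu_f,\dagger}\in\mathcal H$ and

$$\mathcal T_h^{\mu_f}g_{h+1}:=r_h+\mathbb E_{x'}\big[V_{h+1,g}^{\mu_f,\dagger}(x')\big]\in\mathcal H_h.$$

**Assumption 5.2 (Low two-player GEC).** There is $d\ge0$ such that, for all sequences $(f^k,g^k)_{k\in[K]}$ and all $\zeta>0$,

$$
\begin{aligned}
\sum_k\big(V_{f^k}-V^{\boldsymbol\pi^k}\big)&\le\frac\zeta2\sum_{k,h}D_{h,\mu^k}^{k-1}(f^k)+\frac d{2\zeta}+\rho,\\
\sum_k\big(V^{\boldsymbol\pi^k}-V_{g^k}^{\mu^k,\dagger}\big)&\le\frac\zeta2\sum_{k,h}D_{h,\mu^k}^{k-1}(g^k)+\frac d{2\zeta}+\rho.
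\end{aligned}
$$

The main text of Liu et al. (2023) prints $\boldsymbol\pi^k$ in the expectations defining $D$. We use $\boldsymbol\pi^s$, which is the form established in their Appendix C.

**Theorem 5.3 (Online regret of MEX-MG).** Let Assumptions 5.1 and 5.2 hold with $d\ge1$, and let $\eta=\sqrt{d/(\beta BK)}$. For either kind of hypothesis, with probability at least $1-\delta$,

$$\mathrm{Regret}_{\mathrm{MG}}(K)\le390\sqrt{d\beta BK}.$$

*Proof of Theorem 5.3.* The proof is in Appendix A.2. ∎

## 6 Conclusions

The regret of MEX depends on its estimation errors only through their sum, so exponential moments can be averaged before any tail bound is taken. One offset maximum accounts for both loss terms, both kinds of hypothesis, and both players of a zero-sum game. Like the original theorems, our statements concern finite classes and take the GEC as given.

## References

Antos, A., Szepesvári, C. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71.

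Bakhtiari, A., Ayoub, A., Robertson, S., Janz, D. and Szepesvári, C. (2025). Eluder dimension: localise it! *NeurIPS*. arXiv:2601.09825.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

Chen, F., Jia, Z., Rakhlin, A. and Xie, T. (2025). Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268.

Dann, C., Mohri, M., Zhang, T. and Zimmert, J. (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*. arXiv:2208.10904.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

Grünwald, P. D. and Mehta, N. A. (2020). Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *JMLR* 21. arXiv:1605.00252.

Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*. arXiv:2102.00815.

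Kumar, P. R. and Becker, A. (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control* 27.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Liu, Z., Lu, M., Xiong, W., Zhong, H., Hu, H., Zhang, S., Zheng, S., Yang, Z. and Wang, Z. (2023). Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS*. arXiv:2305.18258.

Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *Annals of Statistics* 49.

Wu, X., Manton, J. H., Aickelin, U. and Zhu, J. (2022). Fast rate generalization error bounds: Variations on a theme. arXiv:2205.03131.

Xiong, N., Liu, Z., Wang, Z. and Yang, Z. (2023). Sample-efficient multi-agent RL: An optimization perspective. arXiv:2310.06243.

Yang, T., Dai, B., Xiao, L. and Chi, Y. (2025a). Incentivize without bonus: Provably efficient model-based online multi-agent RL for Markov games. arXiv:2502.09780.

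Yang, T., Dai, B., Xiao, L. and Chi, Y. (2025b). Exploration from a primal-dual lens: Value-incentivized actor-critic methods for sample-efficient online RL. arXiv:2506.22401.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34.

Zhang, T. (2023). *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press.

Zhong, H., Xiong, W., Zheng, S., Wang, L., Wang, Z., Yang, Z. and Zhang, T. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

## A Proof of Main Theoretical Results

### A.1 Proof of Theorem 4.4

In the model-based case, subtract the almost surely finite number $L_h^k(f^*)$ from $L_h^k(\cdot)$. This does not change (3.1). Define the excess loss

$$X_h^s(f)=\begin{cases}l_{f^s}(f_h,f_{h+1};\xi_h^s)^2-l_{f^s}(\mathcal P_hf_{h+1},f_{h+1};\xi_h^s)^2&\text{(model-free)},\\[4pt]\log\dfrac{\mathbb P_h(x_{h+1}^s\mid x_h^s,a_h^s)}{\mathbb P_{h,f}(x_{h+1}^s\mid x_h^s,a_h^s)}&\text{(model-based)},\end{cases}$$

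and set

$$S_h^k(f)=\sum_{s=1}^kX_h^s(f),\qquad M_h^k=\max_{f\in\mathcal H}\Big\{\tfrac12D_h^k(f)-S_h^k(f)\Big\}.\tag{A.1}$$

**Step (i): the maximum controls both losses.** We claim that $L_h^k(f)\ge S_h^k(f)$ for every $f$, and that $L_h^k(f^*)=-S_h^k(g)$ for some $g\in\mathcal H$.

In the model-based case, $L_h^k=S_h^k$ and we take $g=f^*$. In the model-free case, the first claim holds because $\mathcal P_hf_{h+1}$ competes in the minimum in (3.2). For the second, let $g$ be $f^*$ with its $h$-th coordinate replaced by the minimizer in $L_h^k(f^*)$, and use $\mathcal P_hf_{h+1}^*=f_h^*$.

Since $D_h^k(g)\ge0$, definition (A.1) now gives

$$L_h^k(f)\ge\tfrac12D_h^k(f)-M_h^k\quad\text{for all }f\in\mathcal H,\qquad L_h^k(f^*)\le M_h^k.\tag{A.2}$$

**Step (ii): the exponential moment.** We show that

$$\mathbb E\big[e^{M_h^k/\tau}\big]\le N_h:=|\mathcal H_h||\mathcal H_{h+1}|.\tag{A.3}$$

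Fix $f$, $h$ and $s$, and condition on $\mathcal F_{s-1}$ and $(x_h^s,a_h^s)$. With $X=X_h^s(f)$ and $\ell=\ell_{f^s}(f;\xi_h^s)$, both losses satisfy

$$\mathbb E_{x'}\big[e^{-X/\tau}\big]\le1-\frac{\ell}{2\tau}.\tag{A.4}$$

- *Model-based.* Here $\tau=2$, and the left side is $\int\sqrt{\mathbb P_h\,\mathbb P_{h,f}}=1-\ell$.
- *Model-free.* Write $X=y^2-z^2$ as in its definition, and let $m=\mathbb E_{x'}[y]$, so that $\ell=m^2$. Assumption 3.1 says that $y-z=m$. Hence $\mathbb E_{x'}[z]=0$ and $X=m(y+z)$, which gives $\mathbb E_{x'}[X]=\ell$ and $X^2\le4B\ell$. Also $|X|\le B\le\tau$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the left side is at most $1-\ell/\tau+4B\ell/\tau^2=1-\ell/(2\tau)$.

Averaging (A.4) over $(x_h^s,a_h^s)$ and using $1-t\le e^{-t}$, we get

$$\mathbb E\big[e^{-X_h^s(f)/\tau}\,\big|\,\mathcal F_{s-1}\big]\le\exp\Big(-\frac{D_h^s(f)-D_h^{s-1}(f)}{2\tau}\Big).$$

Since $D_h^s(f)$ is $\mathcal F_{s-1}$-measurable, induction on $k$ gives $\mathbb E\exp\big((\tfrac12D_h^k(f)-S_h^k(f))/\tau\big)\le1$. This exponential depends on $f$ only through $(f_h,f_{h+1})$. Bounding the maximum over these $N_h$ pairs by their sum proves (A.3).

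**Combining Step (i) and Step (ii).** Let

$$W=\frac1{HK}\sum_{k,h}\frac{e^{M_h^{k-1}/\tau}}{N_h}.\tag{A.5}$$

Then $\mathbb E[W]\le1$ by (A.3). By concavity of the logarithm and $\prod_hN_h\le|\mathcal H|^2$,

$$\sum_{k,h}M_h^{k-1}=\tau\sum_{k,h}\Big(\log N_h+\log\frac{e^{M_h^{k-1}/\tau}}{N_h}\Big)\le\tau K\big(2\log|\mathcal H|+H\log W\big).\tag{A.6}$$

For any loss and any $c>0$, compare $f^k$ with $f^*$ in (3.1), and apply Assumption 4.2 with $\zeta=2c\eta$:

$$
\begin{aligned}
\mathrm{Regret}(K)&=\sum_k\big(V_{f^*}-V_{f^k}\big)+\sum_k\big(V_{f^k}-V^{\pi_{f^k}}\big)\\
&\le\eta\sum_{k,h}\Big[L_h^{k-1}(f^*)-L_h^{k-1}(f^k)+c\,D_h^{k-1}(f^k)\Big]+\frac d{4c\eta}+\rho.
\end{aligned}\tag{A.7}
$$

For $c=\frac12$, each bracket is at most $2M_h^{k-1}$ by (A.2). Then (A.6) proves **(a)**.

**Choosing $\eta$.** If $|\mathcal H|=1$, the regret is zero. Otherwise, both choices of $\beta$ satisfy $\beta\ge H\log(1/\delta)+\log|\mathcal H|$ and $\beta\ge H\log2$. Put $R=\sqrt{d\beta BK}$. The stated $\eta$ and $d,B\ge1$ give

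$$\eta BK\beta=\frac d\eta=R,\qquad\rho\le2\sqrt{dHK}\le\tfrac52R.\tag{A.8}$$

By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$. On this event, (a) and $\tau\le8B$ bound the regret by $32R+\frac12R+\frac52R=35R$. This proves **(b)**.

Finally, on the event of Assumption 4.3, the sum in (A.7) is at most $CBK\beta$. Then (A.8) proves **(c)**. ∎

### A.2 Proof of Theorem 5.3

As before, we may assume $|\mathcal H|\ge2$, and we center the log-likelihood loss at $f^*$. For $f\in\mathcal H$, put $g_f=Q^{\mu_f,\dagger}$ in the model-free case and $g_f=f^*$ in the model-based case. Then

$$g_f\in\mathcal H,\qquad V_{g_f}^{\mu_f,\dagger}=V^{\mu_f,\dagger},\qquad g_{f^*}=f^*,\qquad V_{f^*}=V^*.$$

In the model-free case, $g_{f^*}=f^*$ holds because both functions solve the backward recursion $Q_h=\mathcal T_h^{\mu_{f^*}}Q_{h+1}$.

**The enlarged maximum.** Fix $f\in\mathcal H$. The model-free residual for $\mu_f$ satisfies Assumption 3.1 with $\mathcal P_h=\mathcal T_h^{\mu_f}$, true hypothesis $g_f$, and $B_l=2B_f$. So we take $\tau=32B$ in the model-free case and $\tau=2$ in the model-based case.

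Steps (i) and (ii) require of the algorithm only that its policy in episode $s$ be $\mathcal F_{s-1}$-measurable. They therefore apply to the loss $L_{h,\mu_f}^k$. Let $M_h^k$ now denote the largest of the resulting maxima (A.1) as $f$ ranges over $\mathcal H$. By (A.2), for all $f,g\in\mathcal H$,

$$L_{h,\mu_f}^k(g)\ge\tfrac12D_{h,\mu_f}^k(g)-M_h^k,\qquad L_{h,\mu_f}^k(g_f)\le M_h^k.\tag{A.9}$$

The terms in this maximum depend only on $(g_h,g_{h+1},f_{h+1})$. Hence (A.3) holds with $N_h=|\mathcal H_h||\mathcal H_{h+1}|^2$, and (A.6) holds with $3\log|\mathcal H|$ in place of $2\log|\mathcal H|$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{k,h}M_h^{k-1}\le3\tau K\beta\le96BK\beta.$$

**Combining the two players.** Following Liu et al. (2023), write

$$V^*-V^{\mu^k,\dagger}=\big(V_{f^*}-V_{f^k}\big)+\big(V_{f^k}-V^{\boldsymbol\pi^k}\big)+\big(V^{\boldsymbol\pi^k}-V_{g^k}^{\mu^k,\dagger}\big)+\big(V_{g^k}^{\mu^k,\dagger}-V^{\mu^k,\dagger}\big).$$

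Compare $f^k$ with $f^*$, and $g^k$ with $g_{f^k}$, in their respective objectives. By (A.9), the first and last terms are at most

$$\eta\sum_h\Big(2M_h^{k-1}-\tfrac12D_{h,\mu^k}^{k-1}(f^k)\Big)\qquad\text{and}\qquad\eta\sum_h\Big(2M_h^{k-1}-\tfrac12D_{h,\mu^k}^{k-1}(g^k)\Big).$$

Sum over $k$, and bound the two middle terms by Assumption 5.2 with $\zeta=\eta$. The discrepancies cancel. By (A.8), with probability at least $1-\delta$,

$$\mathrm{Regret}_{\mathrm{MG}}(K)\le4\eta\sum_{k,h}M_h^{k-1}+\frac d\eta+2\rho\le(384+1+5)R=390R.\qquad∎$$
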